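# Two-Sided Hankel Bounds for Norm-Preserving Reduction of Stable Analytic Control Systems without Koopman Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, the Hankel operator bounds the optimal reduction error from both sides. We prove a nonlinear counterpart for the surrogates of Brown and King, in which a linear time-invariant (LTI) system is driven by a lifted input with $|v(x,u)|=|u|$. The plant is analytic, its inputs have bounded amplitude and may enter non-affinely, and its unforced dynamics are exponentially stable. No Koopman closure is assumed.

Every such plant has a surrogate with induced error $\varepsilon$ and $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ states per output. This order is optimal already for a planar plant. We also determine exactly the least surrogate $H_\infty$ norm as $\varepsilon\to0$.

If input energy is bounded, or the plant has exponentially fading memory, the optimal error at order $r$ lies between $d_r$ and $K(r+1)d_r(3+\log^+(1/d_r))^8$. Here $d_r$ is the Kolmogorov width of the nonlinear Hankel operator. A balanced truncation attains the upper bound. Constants depend on the analyticity, decay and energy bounds, but not on the state dimension.

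In general the lifted input reads the full state. When the output is the state and input energy is bounded, the same two-sided bound holds for a stand-alone reduced model.

## I. Introduction

### A. Linear Certification Has Two Sides

A stable LTI system with Hankel singular values $\nu_1\ge\nu_2\ge\cdots$ satisfies [2], [3]
$$
\nu_{r+1}\le\inf_{\operatorname{order}(G_r)\le r}\|G-G_r\|_{H_\infty}\le2\sum_{i>r}\nu_i .
$$
The right side certifies balanced truncation. The left side shows that the certificate measures a property of the plant: if $\nu_{r+1}$ is large, no linear model of order $r$ is accurate. The number $\nu_{r+1}$ is also a Kolmogorov width of the Hankel operator [4], and in that form it makes sense for nonlinear systems.

### B. The Energy and Incremental Lineage

Scherpen [5] replaced Gramians by energy functions, and Gray and Scherpen [6] introduced the nonlinear Hankel operator. An error bound in terms of the resulting singular value functions is recorded as open in [7]. Empirical Gramians [8] are easy to compute but carry no worst-case certificate.

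Incremental and differential balancing [9]–[11] do give a priori bounds. They require quadratic contraction and a symmetry of the vector field. Their singular values come from matrix inequalities and do not in general bound the optimal error from below.

### C. Koopman Surrogates with a Calibrated Input

Koopman models make the unforced dynamics linear [12]. The lifted input term then generally depends on the state [13]; see [14] for limitations of purely LTI models. Brown and King [1] write this term as $Bv(x,u)$, with constant $B$ and $|v(x,u)|=|u|$. The Gramians of the resulting LTI system $G^L$ therefore refer to physical input energy.

Under exact finite-dimensional closure, they bound the error of a stand-alone reduced model by $2\|G^L\|_{H_\infty}+2\sum_{i>r}\nu_i$. The first term comes from evaluating $v$ on the reduced state and does not decrease with $r$. Approximate closure adds small-gain conditions and further terms.

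All these quantities depend on the dictionary and on the choice of $B$. This leaves three questions. Which plants have accurate calibrated surrogates? How small can their order and gain be? Do their Hankel singular values measure anything intrinsic to the plant?

### D. The Contribution: An Intrinsic, Closure-Free Certificate

We answer these questions for analytic plants with exponentially stable unforced dynamics and inputs of bounded amplitude.

1. **No closure is needed.** Error $\varepsilon$ is achieved with $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ states per output (Theorem 1). The order is sharp (Theorem 5).
2. **The best gain has an exact formula.** Over all calibrated surrogates with vanishing error, it is a Hilbert space factorization norm of the plant's pulse responses (Theorem 2).
3. **The certificate is two-sided.** Under bounded input energy or fading memory, the widths of the nonlinear Hankel operator determine the optimal error up to a factor $K(r+1)$ and a power of a logarithm (Theorem 3).
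4. **State reduction can be made stand-alone.** For full-state output and bounded input energy, $v$ can be evaluated on the reduced state at the cost of a constant factor (Theorem 4).

**Table I. Hypotheses and guarantees.**

| Approach | Main hypotheses | Upper bound | Lower bound | Stand-alone |
|---|---|---|---|---|
| Incremental [9]–[11] | Contraction, symmetry | Tail sum | None | Yes |
| Calibrated [1] | Closure or small gain | Fixed terms plus tail | None | Yes |
| Theorem 3 | Analytic, stable; bounded energy or fading memory | $K(r+1)d_r\,\mathrm{polylog}$ | $d_r$ | No |
| Theorem 4 | Analytic, stable, bounded energy, $y=x$ | $K(r+1)d_r\,\mathrm{polylog}$ | $d_r$ | Yes |

Several ingredients are borrowed. The calibration and its support/kernel construction are from [1]. Lifting a state to its output trajectory is the idea behind delay observables [15], and identity (4) below is Alekseev's formula [16]. The quadrature in Lemma 2 is that of [17]; analyticity was used to bound linear Hankel singular values in [18]. We also use optimal designs [19] and factorization through Hilbert space [20].

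The main new step is Lemma 4. It transfers approximability from the Hankel operator to the responses to infinitesimal pulses, which are what a calibrated Gramian must contain.

## II. Background and Notation

We study the operator $G:u\mapsto y$ defined by
$$
\dot x=f(x,u),\qquad y=h(x),\qquad x(0)=0,\tag{1}
$$
with $x\in\mathbb R^n$, $u\in U\subset\mathbb R^p$ and $y\in\mathbb R^m$. Inputs and outputs carry the Euclidean norm $|\cdot|$. Except in Theorem 4, the state norm is any norm on $\mathbb C^n$, such as the maximum norm for a network.

Signals carry the $L^2(0,\infty)$ norm $\|\cdot\|$. For an energy budget $E\in(0,\infty]$, put
$$
\mathcal U=\{u\in L^2:\ u(t)\in U,\ \|u\|^2\le E\},\qquad
\|G\|_{H_\infty(\mathcal U)}=\sup_{0\ne u\in\mathcal U}\frac{\|Gu\|}{\|u\|}.
$$

We write $\phi_t$ for the flow of $f(\cdot,0)$, and $A_0=D_xf(0,0)$. The open complex $\rho$-neighborhood of a set $\mathcal X$ is $\mathcal X_\rho$. The left shift is $S_\tau z=z(\tau+\cdot)$, and $\hat z(\omega)=\int_0^\infty e^{-i\omega t}z(t)\,dt$. Orthogonal projection onto $F$ is $\pi_F$, and $\pi_F^\perp=I-\pi_F$.

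**Definition 1 (Stable analytic systems).** System (1) belongs to $\mathcal A$ if there are a compact set $\mathcal X\ni0$ and constants $M\ge1$, $\alpha>0$, $\rho\in(0,1]$ with the following properties.

- *Inputs.* The set $U\ne\{0\}$ is a nonempty compact subset of the unit ball. With each $a\neq0$, it contains the segment from $0$ to $\max\{|a|,\rho\}\,a/|a|$. Every $u\in\mathcal U$ keeps the state in $\mathcal X$.
- *Analyticity.* The maps $f$ and $h$ extend holomorphically to $\mathcal X_\rho\times U_\rho$ and $\mathcal X_\rho$, where they are bounded by $M$. Also $f(0,0)=0$ and $h(0)=0$.
- *Unforced stability.* The set $\mathcal X$ is forward invariant under $\phi_t$. For $x\in\mathcal X$ and $t\geq 0$, both $|\phi_t(x)|$ and $\|e^{A_0t}\|$ are at most $Me^{-\alpha t}$.

The forced dynamics need not contract or be odd. Constants $K,c>0$ may change between lines and depend only on $M,\alpha,\rho$. In Sections III-C and IV, and in Lemma 5, they may also depend on $E$ when it is finite.

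**Definition 2 (Calibrated surrogate).** A calibrated surrogate consists of a stable, strictly proper LTI system $L=(A,B,C)$ and a causal map $u\mapsto v$ with $|v(t)|=|u(t)|$ almost everywhere. Its *error* is
$$
\sup_{0\neq u\in\mathcal U}\|Gu-Lv\|/\|u\|.
$$
The infimum of this error over surrogates of order at most $r$ is denoted $e_r$.

**Definition 3 (Hankel widths).** Let $\Phi(x)(t)=h(\phi_t(x))$ be the free response from $x$. The Hankel operator [6] sends an input supported on $[0,T]$ to $\Phi(x(T))$. Its widths are
$$
d_r=\inf_{\dim F\le r}\ \sup_{T,\,u}\frac{\operatorname{dist}(\Phi(x(T)),F)}{\|u\|}.
$$
Here $F$ ranges over subspaces of $L^2$, and $u$ over nonzero elements of $\mathcal U$ supported on $[0,T]$.

For an LTI plant with $U$ the unit ball, $d_r=\nu_{r+1}$.

We use three classical results.

**(R1) Balanced truncation** [2], [3]. Suppose $A$ is Hurwitz and the observability Gramian is $I$. Let the controllability Gramian $P$ have eigenvalues $\nu_i^2$, padded with zeros. Let the columns of $V$ be orthonormal eigenvectors for the eigenvalues exceeding $\nu_{r+1}^2$. Then $L_r=(V^\top AV,V^\top B,CV)$ is stable, has order at most $r$, and satisfies $\|L-L_r\|_{H_\infty}\le2\sum_{i>r}\nu_i$. Ties cause no difficulty, because the classical bound counts each discarded value once.

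**(R2) Optimal design** [19]. If a compact set $\mathcal Z$ spans $\mathbb R^k$, there is a probability measure $\mu$ on $\mathcal Z$ such that $W_J=k\int zz^\top d\mu$ is invertible and $z^\top W_J^{-1}z\le1$ on $\mathcal Z$.

**(R3) Markov and Bernstein inequalities** [21]. Let a polynomial of degree $N$ be bounded by $1$ on $[-1,1]$. Its derivative is bounded there by $N^2$, and its modulus on the unit disc is at most $(1+\sqrt2)^N$. Both statements extend to Hilbert-valued polynomials by taking inner products.

## III. Results

### A. Preliminary Results: Lifting by Free Responses

The lifting $\Phi$ turns the unforced flow into the linear shift: $\Phi\circ\phi_\tau=S_\tau\circ\Phi$. We first record its analyticity and then compress it to finite dimension. Lemmas 1 and 2 are proved in the Appendix.

**Lemma 1 (Analyticity in a sector).** Let $G\in\mathcal A$ and $\beta=\alpha/4$. There are $b\in(0,\rho]$ and $\theta\in(0,\pi/2)$, depending only on $M,\alpha,\rho$, such that $\phi_t(\xi)$ extends holomorphically to
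$$
(t,\xi)\in\Sigma\times\mathcal X_b,\qquad \Sigma=\{t:|\arg(t+b)|<\theta\}.
$$
Its values lie in $\mathcal X_\rho$, and $|\phi_t(\xi)|\le Ke^{-\beta\operatorname{Re}t}$.

Put $\|g\|_\Sigma=\sup_{t\in\Sigma}e^{\beta\operatorname{Re}t}|g(t)|$, and define the *pulse response*
$$
g_{x,a}=D\Phi(x)\,[f(x,a)-f(x,0)].
$$
The Schwarz lemma gives $|h(\xi)|\le K|\xi|$ and $|f(\xi,a)-f(\xi,0)|\le K|a|$. Thus $\Phi$ is a bounded holomorphic map from $\mathcal X_b$ to $L^2$. For $\xi,\xi'\in\mathcal X_{b/4}$ and $a\in U_\rho$, Cauchy's estimates give
$$
\|g_{\xi,a}\|_\Sigma\le K|a|,\tag{2}
$$
$$
\|g_{\xi,a}-g_{\xi',a}\|_\Sigma\le K|a|\,|\xi-\xi'|.\tag{3}
$$
When $|\xi-\xi'|\geq b/8$, inequality (3) follows directly from (2).

Since $\partial_t\Phi(x)=D\Phi(x)f(x,0)$, differentiating $s\mapsto\Phi(x(s))(t-s)$ gives the exact identity
$$
y(t)=\int_0^t g_{x(s),u(s)}(t-s)\,ds.\tag{4}
$$

Let $\mathcal R$ be the set of states reached by inputs in $\mathcal U$ using energy strictly below $E$. Along any admissible trajectory, $x(s)\in\mathcal R$ for almost every $s$ with $u(s)\ne0$. The normalized pulse responses form the set
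$$
\mathcal I=\{g_{x,a}/|a|:\ x\in\mathcal R,\ 0\ne a\in U\}.
$$

**Lemma 2 (A common space of exponentials).** For each $\ell\ge3$ there is a real, shift-invariant space $\mathcal E$ of decaying exponential sums, of dimension at most $K\ell\log\ell$, and a linear map $\Pi$ into $\mathcal E^m$, such that
$$
|g(t)-\Pi g(t)|\le e^{-\ell}e^{-\beta t/2}\|g\|_\Sigma\qquad(t\ge0).
$$
This holds for every holomorphic $g:\Sigma\to\mathbb C^m$ that is real on the real axis and has $\|g\|_\Sigma<\infty$. The space $\mathcal E$ depends only on $M,\alpha,\rho,\ell$.

**Definition 4 (Factorization norm).** For $\mathcal S\subset L^1(0,\infty;\mathbb R^m)$, let $\Gamma(\mathcal S)$ be the infimum of the $\gamma$ for which $\operatorname{span}\mathcal S$ has an inner-product norm $\|\cdot\|_*$ with
$$
\|g\|_*\le1\quad(g\in\mathcal S),\qquad \sup_\omega|\hat z(\omega)|\le\gamma\|z\|_* .
$$
The second inequality is required on the complexified span. We write $\Gamma=\Gamma(\mathcal I)$.

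The unit ball of $\|\cdot\|_*$ plays the role of the gain cage in [1]. It is drawn around output signals, so it involves no dictionary.

**Lemma 3 (Perturbing a cage).** We have $\Gamma(\mathcal S_1+\mathcal S_2)\le\Gamma(\mathcal S_1)+\Gamma(\mathcal S_2)$. If $|g(t)|\le\eta e^{-\beta t/2}$ for all $g\in\mathcal S$, then $\Gamma(\mathcal S)\le2\eta/\beta$.

*Proof.* Take admissible norms with constants $\gamma_1,\gamma_2>0$. Set $w_i=\gamma_i/(\gamma_1+\gamma_2)$ and
$$
\|z\|_*^2=\inf_{z=z_1+z_2}\big(w_1\|z_1\|_1^2+w_2\|z_2\|_2^2\big).
$$
This is a quotient of an inner-product norm, and it is at most $1$ on $\mathcal S_1+\mathcal S_2$. By Cauchy–Schwarz, $|\hat z|\le(\gamma_1+\gamma_2)\|z\|_*$.

For the second claim, take $\|z\|_*^2=\frac{\beta}{2\eta^2}\int_0^\infty e^{\beta t/2}|z(t)|^2dt$ and apply Cauchy–Schwarz to $\hat z$. ∎

In particular, $\Gamma\le K$ by (2).

### B. Main Results Part 1: Calibrated Gramians without Closure

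**Theorem 1 (Closure-free surrogate).** Let $G\in\mathcal A$, $\ell\ge3$ and $\varepsilon=e^{-\ell}$. There is a calibrated surrogate $L=(A,B,C)$, with input $v(t)=v(x(t),u(t))$, that has the following properties.

(a) Its error is at most $\varepsilon$, and its order is $q\le Km\ell\log\ell$. The pair $(A,C)$ depends only on $M,\alpha,\rho,m,\ell$.

(b) $\|L\|_{H_\infty}\le(1+1/\ell)(\Gamma+\varepsilon)$.

(c) For every $r$, its balanced truncation $L_r$, driven by the same $v$, has error at most $\varepsilon+2\sum_{i>r}\nu_i$.

*Proof.*

*Step 1: The linear core.* Apply Lemma 2 with $\ell+K$ in place of $\ell$. By (2), we can arrange that
$$
|g(t)-\Pi g(t)|\le\tfrac14\beta\varepsilon\, e^{-\beta t/2}\qquad(g\in\mathcal I).\tag{5}
$$
Take $\mathcal V=\mathcal E^m$, with the $L^2$ inner product, as state space. Set $Az=z'$ and $Cz=z(0)$. Then $e^{At}z=S_tz$ and $Ce^{At}z=z(t)$. Hence $A$ is Hurwitz and the observability Gramian is $I$.

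*Step 2: The cage.* Let $\mathcal Z$ be the closure of $\Pi\mathcal I$, which is compact. Let $\mathcal V_0$ be its span. By (5) and Lemma 3, $\Gamma(\Pi\mathcal I)\le\Gamma+\varepsilon/2$. So there is a positive definite form $X$ on $\mathcal V_0$ with
$$
z^\top Xz\le1\quad(z\in\mathcal Z),\qquad |\hat z(\omega)|^2\le(\Gamma+\varepsilon)^2z^*Xz\quad(z\in\mathcal V_0\otimes\mathbb C).
$$
Take $W_J$ and $\mu$ from (R2), and define on $\mathcal V_0$
$$
W=\big[(1-\ell^{-1})X+\ell^{-1}W_J^{-1}\big]^{-1}.
$$
Then $z^\top W^{-1}z\le1$ on $\mathcal Z$, and
$$
W\preceq\ell\,W_J,\qquad W^{1/2}XW^{1/2}\preceq(1-\ell^{-1})^{-1}I.\tag{6}
$$

*Step 3: The calibrated input.* Put $v(x,0)=0$. For $x\in\mathcal R$ and $a\ne0$, follow [1] and set
$$
v_{\rm support}=W^{-1/2}\Pi g_{x,a},\qquad
v_{\rm kernel}=\sqrt{1-|v_{\rm support}|^2/|a|^2}\;a .
$$
The radicand is nonnegative by Step 2. With $v=(v_{\rm support},v_{\rm kernel})$ and $B=[\,W^{1/2}\ \ 0\,]$, we get $|v(x,a)|=|a|$ and $Bv(x,a)=\Pi g_{x,a}$.

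*Step 4: Error and gain.* The surrogate output is
$$
(Lv)(t)=\int_0^t(\Pi g_{x(s),u(s)})(t-s)\,ds .
$$
Subtract this from (4). Inequality (5) and Young's convolution inequality give (a).

The transfer function $L(i\omega)$ sends $w$ to $\widehat{Bw}(\omega)$. Thus (6) gives (b), since $(1-1/\ell)^{-1/2}\le1+1/\ell$. Part (c) follows from (R1) and $\|v\|=\|u\|$. ∎

The gain in (b) is asymptotically optimal, even if $v$ may depend on the whole input history.

**Theorem 2 (The optimal gain certificate).** For $G\in\mathcal A$,
$$
\lim_{\varepsilon\downarrow0}\ \inf\big\{\|L\|_{H_\infty}:\ (L,v)\text{ is calibrated, with error at most }\varepsilon\big\}=\Gamma .
$$
In particular, $\|G\|_{H_\infty(\mathcal U)}\le\Gamma$, and every exact calibrated surrogate has norm at least $\Gamma$.

*Proof.* Theorem 1 shows that the limit is at most $\Gamma$. For the converse, take surrogates $L_j$ with norms at most $\gamma$ and errors at most $\varepsilon_j\downarrow0$. Put $s_j=\sqrt{\varepsilon_j}>0$.

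*Step 1: Apply a short pulse.* Fix $g=g_{x,a}/|a|\in\mathcal I$. Let $u$ reach $x$ at time $T$ with energy below $E$, and let it vanish afterwards. For large $j$, the input $u'=u+a\mathbf 1_{(T,T+s_j]}$ is admissible.

Move the time origin to $T$. By causality and calibration, the difference $w_j$ of the two lifted inputs is supported on $[0,s_j]$, where $|w_j|=|a|$. Put
$$
b_j(g)=\frac1{s_j|a|}\int_0^{s_j}w_j\,dt ,
$$
and put $b_j(g)=0$ for the finitely many remaining $j$. Then
$$
|b_j(g)|\le1,\qquad \Big|\frac{\hat w_j(\omega)}{s_j|a|}-b_j(g)\Big|\le s_j|\omega| .
$$

Let $\Delta_j=Gu'-Gu$. By (3) and (4), $\hat\Delta_j/(s_j|a|)\to\hat g$ locally uniformly. Also
$$
\|\Delta_j-L_jw_j\|\le\varepsilon_j(\|u\|+\|u'\|)=o(s_j).
$$
By Plancherel's theorem, $L_j(i\omega)b_j(g)\to\hat g(\omega)$ in $L^2$ on every bounded frequency interval.

*Step 2: Pass to Gram kernels.* The kernels $\langle b_j(g),b_j(g')\rangle$ have a cluster point $\mathsf X$ in the compact space $[-1,1]^{\mathcal I\times\mathcal I}$. It is positive semidefinite. For a finite complex combination and a bounded interval $J$, Step 1 gives
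$$
\frac1{|J|}\int_J\Big|\sum_i c_i\hat g_i\Big|^2d\omega\le\gamma^2\sum_{i,k}\bar c_ic_k\,\mathsf X(g_i,g_k).
$$
Shrinking $J$ gives the same bound at each frequency.

Define $\|z\|_*^2$ as the infimum of the last sum over all representations $z=\sum c_ig_i$. This norm satisfies Definition 4 with constant $\gamma$. Hence $\Gamma\le\gamma$. ∎

**Remark 1 (What the surrogate certifies).** If $L_r$ has error $\eta$, then every stable LTI system $H$ satisfies
$$
\|HG\|_{H_\infty(\mathcal U)}\le\|HL_r\|_{H_\infty}+\eta\|H\|_{H_\infty}.
$$
Thus a linear estimator or an output-weighted specification can be certified on the small LTI system without evaluating $v$. We do not claim that $\Gamma$ is close to the plant's gain. It is the best value that calibrated surrogates with vanishing error can supply.

**Remark 2 (Choosing the cage).** Since $(A,C)$ is fixed in advance, there is no dictionary to search for. Both $X$ and $W_J$ are obtained from convex problems. Their constraints range over all reachable states, and we make no claim about the cost of verifying them.

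### C. Main Results Part 2: The Two-Sided Bound

We now compare these Gramians with the nonlinear Hankel operator. This requires one further hypothesis.

**Condition (F).** Either $E<\infty$, or $E=\infty$ and the plant has exponentially fading memory. The latter means that two admissible inputs agreeing on $[t-T,t]$ produce states at time $t$ within $Me^{-\alpha T}$ of each other.

We will use the following consequence of (R3). Let $\psi$ be Hilbert-valued and holomorphic on $|s|<\varrho$. Suppose $\|\psi\|\le M_0$ on this disc and $\|\psi\|\le\delta_0$ on $[0,\varrho)$. Then for every integer $N\geq 1$,
$$
\|\psi'(s)\|\le10N^2\varrho^{-1}(\delta_0+M_02^{-N})\qquad(0\le s\le\varrho/2).\tag{7}
$$
Indeed, on this interval the degree-$N$ Taylor remainder is at most $M_02^{-N}$. Its derivative is at most $M_0\varrho^{-1}(N+2)2^{1-N}$. Markov's inequality applied to the Taylor polynomial gives (7).

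**Lemma 4 (From Hankel responses to pulse responses).** Let $G\in\mathcal A$ satisfy (F). Suppose a finite-dimensional subspace $F$ achieves a value at most $\delta$ in Definition 3. Then
$$
\operatorname{dist}(S_\tau g,F)\le K\ell^{9/2}(\delta+e^{-\ell})\qquad(g\in\mathcal I,\ \tau\ge0,\ \ell\ge3).
$$

*Proof.* The map $\Psi=\pi_F^\perp S_\tau\Phi$ is holomorphic and bounded by $K$ on $\mathcal X_b$. If an admissible input of energy at most $E'$ reaches $\xi$, then
$$
\|\Psi(\xi)\|\le\delta\sqrt{E'}.\tag{8}
$$
To see this, append $\tau$ time units of zero input and use Definition 3.

Fix $a\in U$ and $x\in\mathcal R$, reached by $u$ at time $T$. Take $N=\lceil2\ell\rceil$.

*Step 1: Bounded energy.* Apply $(1-s/E)u$ on $[0,T]$, and then the constant input $a$ for time $s$. Call the endpoint $\chi_a(s)$. For $0\le s\le E$ this input is admissible, because
$$
(1-s/E)^2E+s\le E.
$$
By Lemma 5 in the Appendix, $\chi_a$ extends holomorphically to a disc $|s|<c$, with values in $\mathcal X_b$. The radius is independent of $u$, $T$ and $a$.

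The rescaling of the past input contributes equally to $\chi_a'(0)$ and $\chi_0'(0)$. Therefore $\chi_a'(0)-\chi_0'(0)=f(x,a)-f(x,0)$, and
$$
\pi_F^\perp S_\tau g_{x,a}=(\Psi\circ\chi_a)'(0)-(\Psi\circ\chi_0)'(0).
$$
By (7) and (8), this has norm at most $K\ell^2(\delta+e^{-\ell})$.

*Step 2: Fading memory.* If $E=\infty$, replace $u$ by zero outside its last $\ell/\alpha$ time units. The new endpoint $x'$ is within $Me^{-\ell}$ of $x$. By (3), the pulse response changes by at most $Ke^{-\ell}$ in $L^2$.

Repeat Step 1 at $x'$ without rescaling the past. The curves $\chi_a$ are now flows of $f(\cdot,a)$, and the inputs have energy at most $K\ell$. In both cases we obtain
$$
\|\pi_F^\perp S_\tau g_{x,a}\|\le K\ell^{5/2}(\delta+e^{-\ell})\qquad(a\in U).\tag{9}
$$

*Step 3: Divide by the input amplitude.* If $|a|\ge\rho/2$, inequality (9) suffices. Otherwise consider
$$
\psi(\lambda)=\pi_F^\perp S_\tau g_{x,\lambda a/|a|}.
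$$
This function is bounded and holomorphic on $|\lambda|<\rho$. It vanishes at $0$ and satisfies (9) on $[0,\rho)$. By (7), its derivative on $[0,\rho/2]$ is at most $K\ell^{9/2}(\delta+e^{-\ell})$. Integrating from $0$ to $|a|$ proves the lemma. ∎

**Theorem 3 (Two-sided Hankel bound).** Let $G\in\mathcal A$ satisfy (F).

(a) Every calibrated surrogate with error $\eta$ has $\nu_{r+1}\ge d_r-\eta$.

(b) The surrogate constructed in Theorem 1 satisfies, for all $r$ simultaneously,
$$
\sum_{i>r}\nu_i\le Km\,\ell^{13/2}(\log\ell)\,(d_r+\varepsilon).
$$

(c) If $d_r>0$ and $\ell_r=3+\log^+(1/d_r)$, then
$$
\boxed{\;d_r\le e_r\le\eta_r:=K(r+1)\,d_r\,\ell_r^{\,8}.\;}\tag{10}
$$
Error at most $\eta_r$ is attained by a balanced truncation with an instantaneous input $v(x,u)$ and $H_\infty$ norm at most $(1+1/\ell_r)\Gamma+\eta_r$. If $d_r=0$, then $e_r=0$.

*Proof.*

*Step 1: The lower bound.* If $u$ is supported on $[0,T]$, then so is $v$, and $\|v\|=\|u\|$. Let $F$ be spanned by the leading $r$ left singular vectors of the Hankel operator of $L$. The signal $S_TLv$ is within $\nu_{r+1}\|u\|$ of $F$. It is also within $\eta\|u\|$ of $\Phi(x(T))$. This proves (a). A surrogate of order at most $r$ has $\nu_{r+1}=0$, so $e_r\ge d_r$.

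*Step 2: The singular value tail.* Choose $F$ of dimension at most $r$ achieving at most $\delta=d_r+\varepsilon$. By Lemma 4, (2) and (5), every $z\in\mathcal Z$ satisfies
$$
\operatorname{dist}(S_tz,F)\le K\min\{\ell^{9/2}\delta,\ e^{-\beta t/2}\}.
$$
Splitting the integral at $t=2\ell/\beta$ gives
$$
\int_0^\infty\operatorname{dist}(S_tz,F)^2dt\le K\ell^{10}\delta^2 .
$$

Regard $P=\int_0^\infty e^{At}We^{A^\top t}dt$ as an operator on $L^2$, extended by zero. Its eigenvalues are the $\nu_i^2$. Ky Fan's principle, (6) and the formula for $W_J$ give
$$
\sum_{i>r}\nu_i^2\le\operatorname{tr}(\pi_F^\perp P)
\le\ell q\int_{\mathcal Z}\int_0^\infty\operatorname{dist}(S_tz,F)^2\,dt\,d\mu(z)
\le Kq\ell^{11}\delta^2 .
$$
By Cauchy–Schwarz, $\sum_{i>r}\nu_i\le Kq\ell^{11/2}\delta$. This proves (b).

*Step 3: Remove the output dimension.* Let $F'=\pi_{\mathcal V}F$. Let $Y\subset\mathbb R^m$ be spanned by all values of functions in $F'$. Then
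$$
\dim Y\le r\dim\mathcal E\le Kr\ell\log\ell .
$$
For $g\in\mathcal I$, Lemma 4 and (5) give
$$
\|\pi_Y^\perp g\|\le\operatorname{dist}(g,F')\le\operatorname{dist}(g,F)+\operatorname{dist}(g,\mathcal V)\le K\ell^{9/2}\delta .
$$

Apply $\pi_Y^\perp$ to (4), and split the integral at lag $T=\ell/\beta$. By Cauchy–Schwarz and Fubini, the part with lag at most $T$ has squared norm at most
$$
T\int_0^\infty\|\pi_Y^\perp g_{x(s),u(s)}\|^2ds\le K\ell^{10}\delta^2\|u\|^2 .
$$
By (2), the other part has norm at most $K\varepsilon\|u\|$. Hence
$$
\|\pi_Y^\perp Gu\|\le K\ell^5\delta\|u\|.\tag{11}
$$

*Step 4: Truncate.* The plant with output $\pi_Yh$ belongs to $\mathcal A$ with the same constants, and it satisfies (F). Its width is at most $d_r$. Its factorization norm is at most $\Gamma$, as one sees by taking quotient norms.

Apply Theorem 1(c) and part (b) to this plant, with $\dim Y$ in place of $m$. Adding (11), the error relative to $G$ is at most
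$$
K\ell^5\delta+\varepsilon+Kr\ell^{15/2}(\log\ell)^2\delta\le K(r+1)\ell^8(d_r+e^{-\ell}).
$$
If $d_r>0$, take $\ell=\ell_r$, so that $e^{-\ell}\le d_r$. The gain bound follows from Theorem 1(b) and (R1). If $d_r=0$, let $\ell\to\infty$. ∎

**Remark 3 (Scope of the lower bound).** The bound $d_r$ applies to every order-$r$ model with linear unforced dynamics and a linear output. Once the input stops, the output of such a model lies in a fixed space of dimension at most $r$. This includes linear, bilinear and input-dependent linear Koopman models, and the reduced models of [1].

So far, $v$ reads the true state. We now evaluate it on the reduced state, as [1] does.

**Theorem 4 (Stand-alone reduced models).** Let $G\in\mathcal A$, with $E<\infty$, $h(x)=x$ and the Euclidean state norm. Let $(A_r,B_r,C_r)$ be a truncation constructed in Theorem 1(c) or Theorem 3(c), with error $\eta$. There is a map $\tilde v$ on $\mathbb R^n\times U$, with $|\tilde v(\xi,a)|=|a|$, for which
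$$
\dot z=A_rz+B_r\tilde v(C_rz,u),\qquad x_r=C_rz,\qquad z(0)=0\tag{12}
$$
is well posed and satisfies $\|x-x_r\|\le K\eta\|u\|$ on $\mathcal U$. Consequently, (10) also bounds the optimal error among calibrated models of the form (12).

*Proof.* In the case of Theorem 1, set $Y=\mathbb R^n$.

*Step 1: Extend the input map.* Multiply $\Pi\pi_Yg_{\xi,a}$ by the cutoff $\max\{0,1-8\operatorname{dist}(\xi,\mathcal X)/b\}$, and extend it by zero. Let $\tilde g(\xi,a)$ be its nearest point in the ellipsoid
$$
\{W^{1/2}w:\ w\in\mathcal V_0,\ |w|\le|a|\}.
$$
Lemma 2 gives $\|\Pi g\|\le K\|g\|_\Sigma$, and projection onto a convex set is nonexpansive. So (2) and (3) give a constant $K_1$, independent of $\ell$, with
$$
\|\tilde g(\xi,a)-\tilde g(\xi',a)\|\le K_1|a|\,|\xi-\xi'| .
$$

Complete $W^{-1/2}\tilde g$ by a kernel component, as in Theorem 1, to obtain $\tilde v$. Then $B\tilde v=\tilde g$, so (12) is globally Lipschitz in $z$. Moreover, $\tilde v=v$ on $\mathcal R\times U$.

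*Step 2: Bound the mismatch.* The identity $A+A^\top+C^\top C=0$ passes to the truncation. Hence $\|C_re^{A_r\,\cdot}z\|\le|z|$. For $w=x-x_r$, Minkowski's inequality yields
$$
\|w\|_{L^2(0,t)}\le\eta\|u\|+K_1\int_0^t|u(s)|\,|w(s)|\,ds .
$$

Divide any finite horizon into $J\le1+4K_1^2E$ intervals $I_j$ with $K_1\|u\|_{L^2(I_j)}\le\frac12$. The numbers $w_j=\|w\|_{L^2(I_j)}$ then satisfy
$$
w_j\le2\eta\|u\|+\sum_{i<j}w_i .
$$
Thus $\sum_jw_j\le2^{J+1}\eta\|u\|$, uniformly in the horizon. Finally, (12) is itself a calibrated surrogate, so its error is at least $d_r$. ∎

**Remark 4 (Why the output is the state).** Consider $\dot\xi=-\xi+u_1$ and $\dot y=-y+\xi^\top u_2$, with output $y$. Every free response is a multiple of $e^{-t}$, so $d_1=0$. Yet every component of $\xi$ affects the forced response. Free responses alone cannot detect such states unless the output includes them.

## IV. Examples and Sharpness

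### A. The Worst Order Occurs in the Plane

Let $U$ be the unit disc, and consider
$$
\dot x_1=-x_1+\tfrac14u_1,\qquad \dot x_2=-\sqrt2\,x_2+\tfrac14u_2,\qquad y=\frac1{(1-x_1)(1-x_2)}-1.\tag{13}
$$
This plant belongs to $\mathcal A$ with $\mathcal X=[-\frac14,\frac14]^2$ and $\rho=\frac12$.

**Theorem 5 (Optimality of the order).** For (13) and any $E\in(0,\infty]$, we have $d_r\ge\exp(-Kr/\log r)$ for all large $r$. The least order of a calibrated surrogate with error at most $\varepsilon$ is therefore $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$.

*Proof.*

*Step 1: Extract individual exponentials.* Fix $\varrho\in(0,1/12]$ so that each point of $[-\varrho,\varrho]^2$ is reachable with energy at most $\min\{1,E\}$. With $\mathsf e_\lambda(t)=e^{-\lambda t}$,
$$
\Phi(x)=\sum_{(j,k)\ne(0,0)}x_1^jx_2^k\,\mathsf e_{j+k\sqrt2}.
$$
Let $F$ have dimension at most $r$ and achieve $\delta$ in Definition 3. On the square, truncating the series to $j,k\le D$ changes it by at most $\varrho^D$.

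Apply $\pi_F^\perp$, then Bernstein's inequality in each variable, and then Cauchy's coefficient bound. Since $(1+\sqrt2)^2<6$,
$$
\operatorname{dist}(\mathsf e_{j+k\sqrt2},F)\le\varrho^{-j-k}\,6^D(\delta+\varrho^D)\qquad(j,k\le D).\tag{14}
$$

*Step 2: Select separated exponents.* For $R\ge6$, the interval $[R,R+18/R]$ contains some $j+k\sqrt2$ with integers $j,k\ge0$. To see this, choose a continued-fraction denominator $s\in[R/6,R/2]$ of $\sqrt2$. Modulo one, the points $k\sqrt2$ with $0\le k<s$ have gaps at most $3/s$. Also $k\sqrt2\le R$, which ensures $j\geq0$.

For a large integer $N$, take $R_i=Ne^{-i/N}$ for those $i\ge1$ with $R_i\ge6\sqrt N$. Choose an exponent $\lambda_i$ in each corresponding interval. There are between $\frac14N\log N$ and $N^2$ of them, and
$$
\lambda_i\le N,\qquad |\log(\lambda_i/\lambda_j)|\ge\frac{|i-j|}{2N}.
$$

By Cauchy's determinant formula [21], the distance from the unit vector $\sqrt{2\lambda_i}\,\mathsf e_{\lambda_i}$ to the span of the others is
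$$
\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}
\ge\prod_{l\ge1}\tanh^2\frac l{4N}\ge e^{-\pi^2N}.
$$
The last step uses $\int_0^\infty\log\coth t\,dt=\pi^2/8$.

*Step 3: Count dimensions.* If $\frac14N\log N>r$, some combination of these unit vectors is orthogonal to $F$. Scale its largest coefficient to have modulus one. For $D\ge N$, inequality (14) gives
$$
e^{-\pi^2N}\le N^2\sqrt{2N}\,\varrho^{-N}6^D(\delta+\varrho^D).
$$
Since $6\varrho\le\frac12$, a choice $D=\lceil KN\rceil$ makes the term containing $\varrho^D$ at most half the left side. Hence $\delta\ge e^{-KN}$. Taking $N$ of order $r/\log r$ proves the width bound. The order statement follows from Theorems 1 and 3. ∎

### B. A Logarithmic Factor Is Necessary

Consider $\dot x=-x+u/4$ and $y=x^N$, with $U=[-1,1]$ and $E=\infty$. For every $N\geq1$, this plant satisfies Definition 1 and (F) with $M=2$, $\alpha=1$ and $\rho=\frac12$.

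Long unit steps show that $e_0=\|G\|_{H_\infty(\mathcal U)}\ge4^{-N}$. On the other hand,
$$
\|\Phi(x)\|=\frac{|x|^N}{\sqrt{2N}},\qquad |x(T)|\le\min\Big\{\frac14,\frac{\|u\|}{4\sqrt2}\Big\}.
$$
A unit step of length $\log2$ reaches $x=1/8$. Therefore
$$
\frac{8^{-N}}{\sqrt{2N}}\le d_0\le\frac{4^{-N}}{2\sqrt N},
\qquad\text{so}\qquad e_0\ge c\,d_0\,\ell_0^{1/2}.
$$

**Takeaway.** The logarithm in (10) cannot be removed. Its best exponent lies between $1/2$ and $8$.

## V. Conclusion

For stable analytic plants with bounded input amplitude, calibrated Gramians require no Koopman closure. The optimal surrogate order is at most of order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ per output, and the optimal gain certificate is $\Gamma$. Under bounded energy or fading memory, the widths of the nonlinear Hankel operator bound the optimal reduction error from both sides. For full-state output and bounded energy, this holds for stand-alone reduced models.

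The constants come from Gronwall estimates and can be large. They grow exponentially with a finite energy budget. We have not determined the best logarithmic exponent in (10), or whether its factor $r+1$ is necessary.

## Appendix: Analytic Estimates

Cauchy's estimates hold on complex lines, so their constants do not depend on the dimension or the state norm. We also use the adapted norm
$$
|\xi|_0=\sup_{t\ge0}e^{\alpha t}|e^{A_0t}\xi|,\qquad |\xi|\le|\xi|_0\le M|\xi| .
$$
If $\dot\xi=A_0\xi+w$, then almost everywhere
$$
\frac d{dt}|\xi|_0\le-\alpha|\xi|_0+M|w|.\tag{15}
$$

### A. Proof of Lemma 1

*Real time.* Near the origin, $|f(\xi,0)-A_0\xi|\le K|\xi|^2$. By (15), there is $\varrho_0\in(0,\rho/4)$ such that complex trajectories in the ball $|\xi|_0\le\varrho_0$ decay at rate $\alpha/2$.

Choose $t_0$ with $M^2e^{-\alpha t_0}\le\varrho_0/2$. For small $b$, Gronwall's inequality keeps a trajectory from $\mathcal X_b$ within $\varrho_0/(2M)$ of a trajectory in $\mathcal X$ until time $t_0$. It has then entered the ball. Hence, for real $t\ge0$,
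$$
\phi_t(\xi)\in\mathcal X_{\rho/4},\qquad |\phi_t(\xi)|\le K_2e^{-\alpha t/2}.
$$

*Complex time.* Since $|f|\le M$, the solution extends to the disc of radius $\rho/(2M)$ about each $t\ge0$, with values in $\mathcal X_\rho$.

The Schwarz lemma also gives $|f(\xi,0)|\le(M/\rho)|\xi|$. Once $K_2e^{-\alpha t/4}<\rho/2$, Gronwall's inequality along rays extends the solution to the disc of radius $\alpha\rho t/(4M)$ about $t$. On that disc it is bounded by $K_2e^{-\alpha t/4}$.

Thus each $t\ge0$ is the center of a disc of radius $c(1+t)$ on which the solution is bounded by $Ke^{-\alpha t/4}$. These extensions are holomorphic in $\xi$ and agree on overlaps. For small $b$ and $\theta$, each $\tau\in\Sigma$ lies in the disc centered at $\max\{0,\operatorname{Re}\tau\}$. ∎

### B. Proof of Lemma 2

Normalize $\|g\|_\Sigma=1$. The function $k(\tau)=e^{\beta(\tau-b)}g(\tau-b)$ is bounded by $1$ on $|\arg\tau|<\theta$. Rotating the ray of integration extends its Laplace transform $\tilde k$ to $|\arg w|\le\pi/2+\theta/2$, with $|\tilde k(w)|\le K/|w|$ [22, Sec. 2.6].

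Invert the transform along the hyperbola $w(s)=\frac\beta2\big(1-\sin(\frac\theta4-is)\big)$:
$$
e^{\beta t/2}g(t)=\frac{e^{\beta b/2}}{2\pi i}\int_{\mathbb R}e^{(w(s)-\beta/2)(t+b)}\,\tilde k(w(s))\,w'(s)\,ds .
$$

For $|\eta|\le\theta/8$, put $\vartheta=\theta/4+\eta$. At the point $s+i\eta$,
$$
|\arg w|\le\tfrac\pi2+\vartheta,\qquad |w|=\tfrac\beta2(\cosh s-\sin\vartheta),
$$
$$
|w'|\le\tfrac\beta2\cosh s,\qquad \operatorname{Re}\big(w-\tfrac\beta2\big)=-\tfrac\beta2\sin\vartheta\cosh s .
$$
So the integrand is holomorphic in this strip and bounded by $Ke^{-c\cosh s}$, uniformly in $t\ge0$.

We use the following bound [23, Thm. 5.1]. Suppose an integrand is holomorphic and uniformly decaying in a strip of half-width $d$, with horizontal $L^1$ norms at most $M_1$. Then the trapezoidal rule with step $\Delta$ has error at most $2M_1/(e^{2\pi d/\Delta}-1)$.

Taking $\Delta=c/\ell$ makes this error at most $e^{-\ell}/2$. Discarding the nodes with $|s|>\log(K\ell)$ costs at most another $e^{-\ell}/2$. At most $K\ell\log\ell$ nodes remain.

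Let $\Pi g$ be $e^{-\beta t/2}$ times the resulting sum. It is linear in $g$, and it is real by conjugate symmetry. Its exponents $w(j\Delta)-\beta$ have negative real parts and do not depend on $g$. Take $\mathcal E$ to be the real functions in the span of these exponentials. ∎

### C. Rescaling an Input of Bounded Energy

**Lemma 5.** Let $G\in\mathcal A$ and $E<\infty$. For $u\in\mathcal U$, let $x^\eta$ be the trajectory driven by $(1-\eta)u$. Then $x^\eta(T)$ is holomorphic on $|\eta|<c$ and satisfies $|x^\eta(T)-x^0(T)|\le K|\eta|$, uniformly in $u$ and $T$.

*Proof.* Write $x=x^0$. Identity (4) with the identity map in place of $h$ gives
$$
|x(t)|\le K\int_0^te^{-\beta(t-s)}|u(s)|\,ds .
$$
Hence $\int_0^\infty(|x|^2+|u|^2)\,dt\le KE$.

Put $\zeta=x^\eta-x$. On $\mathcal X_{\rho/2}\times U_{\rho/2}$, Cauchy's estimates give $\|D_xf(\xi,a)-A_0\|\le K(|\xi|+|a|)$. So while $|\zeta|$ and $|\eta|$ are small, $\dot\zeta=A_0\zeta+w$ with
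$$
|w|\le K(|x|+|u|+|\zeta|)\,|\zeta|+K|\eta| .
$$

By (15) and Young's inequality, as long as $|\zeta|$ stays below a sufficiently small constant,
$$
\frac d{dt}|\zeta|_0\le\Big(-\frac\alpha2+K(|x|^2+|u|^2)\Big)|\zeta|_0+K|\eta| .
$$
Gronwall's inequality gives $|\zeta|\le Ke^{KE}|\eta|$. For $|\eta|<c$, this keeps $\zeta$ below the required constant for all time. The solution therefore exists globally, and it depends holomorphically on the parameter $\eta$. ∎
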